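# Mechanism Design in Max-Flows with Several Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Mei, Yang and Cao (2025) divide the whole value of a max-flow among edge owners with private capacities so that five properties hold: truthfulness (DSIC), strong individual rationality (SIR), split-proofness (SP), merge-proofness (MP) and cross monotonicity (CM). This paper asks whether that remains possible when the revenue of a unit of flow depends on its two endpoints. In general it does not. We therefore let an operator, whom CM also protects, keep part of the revenue, and we determine the largest share that can be guaranteed to the owners on all networks. For acyclic directed networks we give a closed formula for every tariff. The share is 1 exactly when the tariff is the gain from trade in a single good and at most one price level lies strictly between any seller's cost and any higher buyer's value. For undirected networks with 0/1 tariffs and terminals that do not relay traffic, the share is 1, 1/2 or 0, following Karzanov's classification of demand graphs. One capped proportional mechanism is optimal in all these cases.

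## 1 Introduction

In a max-flow game, each edge of a network belongs to a player, and the players share the revenue from the flow they carry together. Huang et al. (2025) treat capacities as private information. They show that the core and the Shapley value both fail natural incentive requirements, and they design a minimal-cut (MC) mechanism that meets all five requirements above. They also note that their results extend to several sources and sinks.

In their model every unit of flow earns the same revenue. A real network usually serves several markets: sellers have different costs, buyers have different values, and some traffic has a fixed destination.

This paper asks for which tariffs the five properties can still be met, and how much revenue must be withheld from the players when they cannot. The obstacle is new. In a single market, extra capacity is worth either the full price or nothing. With several markets it can be worth a small positive amount, and CM and SP then force a small payment on all the capacity of that link.

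### 1.1 Main results

We call a mechanism *admissible* if it has the five properties, where unpaid revenue goes to an operator who counts as one more party in CM. For a tariff $\mu$, let $\rho(\mu)$ be the largest share of the revenue that an admissible mechanism pays to the players on all networks and all nonnegative reports.

We first bound $\rho$ by the shadow prices of two edges (Proposition 1). We then introduce the capped proportional (CP) mechanism, which is admissible for every tariff (Theorem 1). The bound and the mechanism match in two settings.

For acyclic directed networks and every tariff,
$$\rho(\mu)=\min\Big\{1,\ \min_{\mu_{st}>0}\frac{\gamma_s+\gamma_t}{\mu_{st}}\Big\},$$
where the *margins* $\gamma_s,\gamma_t$ are read directly from the tariff matrix (Theorem 2). This identifies all tariffs for which the whole revenue can be paid out (Corollary 1).

For undirected networks with 0/1 tariffs and non-relaying terminals, $\rho$ is $1$, $1/2$ or $0$, depending on the maximal stable sets of the demand graph (Theorem 3). Table 1 gives examples.

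**Table 1: Optimal shares**

| Networks | Tariff | $\rho$ |
|---|---|---|
| Directed | the same price for all source–sink pairs | $1$ |
| Directed | one sink, sources paying $1,2,\dots,k$ with $k\ge2$ | $2/k$ |
| Directed | two separate pairs, unit price | $0$ |
| Undirected | all pairs, or two separate pairs | $1$ |
| Undirected | five pairs forming a cycle | $1/2$ |
| Undirected | three separate pairs | $0$ |

### 1.2 Literature review

Flow games were introduced by Kalai and Zemel (1982). Multicommodity versions were studied by Derks and Tijs (1985), Markakis and Saberi (2003) and Agarwal and Ergun (2008), with the core as the goal. The five properties come from Huang et al. (2025), which is the closest work. We borrow two ideas from it: edges joining two terminals are paid separately, and CM is proved by comparing the growth of revenue with the growth of capacity. We know of no earlier study of these properties with several markets.

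Immunity to splitting and merging is a classical route to proportional rules (O'Neill, 1982; Moulin, 1987). Conflicts between fairness and the demand that everyone gain from growth go back to Moulin and Thomson (1988).

Our analysis rests on the dual of the multiflow problem. Karzanov and Lomonosov (1978) and Karzanov (1989) determined which undirected demand graphs have duals with bounded denominators. Hirai (2009) explained this through tight spans, and Hirai and Koichi (2011, 2012) developed the directed theory. We use the undirected integrality theorems as stated in Section 4.4, and our labelled networks follow the tight-span viewpoint. Large denominators alone do not suffice for us, since we need small positive shadow prices at both ends of one market.

## 2 Preliminaries

### 2.1 Model

**Markets.** Fix a finite set of terminals and a *tariff* $\mu$. We consider two settings.

- *Directed.* Terminals are sources or sinks, and $\mu_{st}\ge0$ is given for each source $s$ and sink $t$. Networks are acyclic, and no edge enters a source or leaves a sink.
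- *Undirected.* A *demand graph* $H$ on the terminals is given. We set $\mu_{st}=1$ on its edges and $\mu_{st}=0$ otherwise.

Every terminal has a positive tariff with some other terminal, and $M$ denotes the largest tariff. A network $G$ may use any of the terminals, any number of *inner* nodes, and parallel edges. A *route* $P$ is a simple path between two terminals whose other nodes are inner, and $\mu(P)$ is the tariff of its ends. An edge joining two terminals is *direct*.

For capacities $c\ge0$, the revenue $F(c)$ is the maximum of $\sum_P\mu(P)f_P$ over route flows $f\ge0$ that respect $c$. It is nondecreasing, concave and piecewise linear. It changes by at most $M$ per unit of capacity of one edge.

An edge $e$ is *essential* at $c$ if $c_e>0$ and the left derivative $\sigma_e(c)$ of $F$ in $c_e$ is positive. An increase of $c_e$ is *productive* if $F$ strictly increases throughout it. By concavity, this holds exactly when $e$ is essential after the increase.

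**Mechanism design.** Each edge is a player, who reports any number between zero and her true capacity. From now on $c$ denotes the reports. A mechanism assigns to every network and report vector nonnegative payoffs with sum at most $F(c)$. The *operator* keeps the rest. The mechanism is *efficient* if the operator always gets zero, and *admissible* if it has the following properties.

- **DSIC:** a player's payoff is nondecreasing in her own report.
- **SIR:** a player gets at least her stand-alone revenue, and gets a positive payoff if she adds revenue to some coalition.
- **SP:** if an edge is replaced by two parallel edges with the same total report, their total payoff is at most hers.
- **MP:** if two parallel edges are replaced by one with the same total report, her payoff is at most their total.
- **CM:** a productive increase of one report lowers the payoff of no other player, nor that of the operator.

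For efficient mechanisms these are the properties of Huang et al. We read CM in the range where they prove it for MC, namely up to the critical value of the edge.

The edges created in SP and MP may take any unused names. Together, the two properties say that two pieces receive exactly what the whole edge receives. Renaming an edge therefore does not change her payoff, since both versions split into the same network. It does not change the payoff of a parallel edge either, since both versions merge into the same network. Hence *parallel edges with equal reports receive equal payoffs*.

We define $\rho(\mu)$ as the supremum of all $\rho$ such that some admissible mechanism always pays the players at least $\rho F(c)$.

### 2.2 Shadow prices

Let $D(G)$ be the polyhedron of edge lengths $y\ge0$ with $y(P)\ge\mu(P)$ for all routes $P$. A route is *tight* if equality holds. By duality, $F(c)$ is the minimum of $c\cdot y$ over the vertices of $D(G)$. We use two standard facts.

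1. Each vertex is the unique minimizer on an open cone of positive capacity vectors. So the slopes that $F$ can have in $c_e$ are exactly the $e$-coordinates of the vertices.
2. On the smallest face containing a point $y$, all edges of length zero under $y$ keep length zero, and all routes tight under $y$ stay tight.

## 3 Limits of Admissible Mechanisms

### 3.1 A cap on payoffs

Fix an admissible mechanism and a network $G$. Replace every edge $e$ by $N$ parallel edges reporting $c_e/N$ each, and let $\Phi^N_e(c)$ be their total payoff.

**Lemma 1.**

(a) *If $c'$ arises from $c$ by a productive increase, then $\Phi^N_e(c)\le\Phi^N_e(c')$ for every edge $e$.*

(b) *If $e$ is essential at $c$, then $\limsup_{N\to\infty}\Phi^N_e(c)\le\sigma_e(c)\,c_e$.*

*Proof.* (a) Raise the $N$ pieces one at a time. Each step is productive, so DSIC and CM show that no payoff falls.

(b) Put $\sigma=\sigma_e(c)$ and $\delta=c_e/N$. Choose $\theta\in(0,1)$ such that $F$ has slope $\sigma$ in $c_e$ on $[(1-\theta)c_e,c_e]$. Keep the pieces of all other edges fixed. For $(1-\theta)N\le n\le N$, let $\pi_n$ be the common payoff of the pieces when $e$ is replaced by $n$ pieces of size $\delta$.

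For $n<N$, raise one piece to $2\delta$. Revenue grows by $\sigma\delta$ and no other party loses, so this piece gets at most $\pi_n+\sigma\delta$. Now split it in half. SP gives $2\pi_{n+1}\le\pi_n+\sigma\delta$, that is,
$$\pi_{n+1}-\sigma\delta\le\tfrac12(\pi_n-\sigma\delta).$$
Since $\pi_n\le F(c)$, iteration yields
$$\Phi_e^N(c)=N\pi_N\le\sigma c_e+N2^{-\lfloor\theta N\rfloor}F(c).\qquad\square$$

**Example 1 (Three prices rule out efficiency).** Sources $s_1,s_2,s_3$ pay $1,2,3$ for delivery to a sink $t$. The edges $s_1v,s_2v,s_3v,vt$ have capacities $1,1,K,K+1$, so the revenue is $3K+2$.

Raising $vt$ to $K+2$ is productive, and afterwards $s_1v,s_2v,vt$ have left derivatives $1,2,1$. Raising $s_3v$ to $K+1$ instead is also productive, with left derivative $1$. By Lemma 1, as $N\to\infty$ the players originally receive at most $1+2+(K+2)+(K+1)=2K+6$. This is less than the revenue when $K>4$.

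### 3.2 A general upper bound

**Definition 1 (Gadget).** Let $\mu_{st}>0$ and $\varepsilon>0$. An *$\varepsilon$-gadget at $s$* is a network with an inner node $q$, an edge $sq$, and a vertex $y$ of its polyhedron with $y_{sq}=\varepsilon$. In the undirected setting we also require an edge $qt$ with $y_{qt}=\mu_{st}-\varepsilon$. A gadget at $t$ is defined symmetrically.

**Proposition 1.** *If there are an $\varepsilon$-gadget at $s$ and an $\varepsilon'$-gadget at $t$ with $\varepsilon+\varepsilon'<\mu_{st}$, then $\rho(\mu)\le(\varepsilon+\varepsilon')/\mu_{st}$.*

*Proof.* Write $m=\mu_{st}$. Let $G_1,G_2$ be the gadgets, with marked edges $sq$ and $q't$. Give each gadget capacities at which its vertex is optimal. Scale them so that the vertex stays optimal when the marked edge gains up to two units.

Join the gadgets at the terminals. Add an inner node $v$ and edges
$$e_1=sv,\qquad e_2=vt,\qquad g_1=vq,\qquad g_2=q'v.$$
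In the directed setting the result is acyclic. Let $K$ be large, and let $(x_1,x_2,u_1,u_2)$ denote the vector that gives these four edges capacities $K+x_1,K+x_2,u_1,u_2$. Let $R(x_1,x_2,u_1,u_2)$ be its revenue, minus $mK$ and minus the separate revenues of the two gadgets. Fix $0<\eta<\varepsilon/M$, so that $\eta<1$.

**Step 1: two revenue formulas.** We claim that
$$R(x,0,u,0)=\varepsilon x\quad(0\le x\le2,\ u\ge x),\tag{1}$$
$$R(1,1+x,0,\eta)=m+\varepsilon'x\quad(0\le x\le\eta).\tag{2}$$

For the lower bound in (1), send $K$ units along $svt$ and use $svq$ as $x$ extra units of the edge $sq$. For the upper bound, use the two gadget vertices as lengths, and give $e_1,e_2,g_1,g_2$ the lengths $\varepsilon,m-\varepsilon,0,M$. Routes through $g_2$ and the route $svt$ are long enough. Any other route through $v$ begins with $svq$ or, in the undirected setting, with $tvq$. It has the same length and ends as the route of $G_1$ that begins with $sq$ or $tq$. So these lengths are feasible, and their cost gives (1).

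Formula (2) follows in the same way. Send $K+1$ units along $svt$, and use the lengths $m-\varepsilon',\varepsilon',M,0$.

**Step 2: productive increases.** Let $c^0=(1,0,0,\eta)$. Since $R(1,0,0,0)=0$, we have $0\le R(c^0)\le M\eta$. Put $c^2=(1,1,0,\eta)$ and $c^3=(1,1+\eta,0,\eta)$. By (2), $e_2$ is essential at $c^3$.

Next let $r(x)=\max_uR(x,0,u,\eta)$. This function is concave, and (1) gives $\varepsilon x\le r(x)\le\varepsilon x+M\eta$ on $[0,2]$. Hence $r(2)>r(1)>R(c^0)$, and by concavity $r(x)<r(1)$ for $x<1$.

Let $u>0$ be the least number with $R(1,0,u,\eta)=r(1)$, and put $c^1=(1,0,u,\eta)$. Both $g_1$ and $e_1$ are essential at $c^1$, and
$$F(c^1)-F(c^0)\le\varepsilon+M\eta.\tag{3}$$
Each of $c^1,c^2,c^3$ thus arises from $c^0$ by a productive increase.

**Step 3: removing slack.** Call the edges other than $e_1,e_2,g_1$ *auxiliary*. Lower their capacities, identically in all four vectors, to minimize their total subject to preserving $F(c^0),\dots,F(c^3)$. Delete those that reach zero.

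By minimality, each remaining auxiliary edge is essential at one of the four vectors. The edges $e_1,g_1$ stay essential at $c^1$, and $e_2$ stays essential at $c^3$, because revenue is unchanged at these vectors and has risen nowhere. So the three increases are still productive.

**Step 4: adding up.** Lemma 1 now bounds $\limsup_N\Phi^N_e(c^0)$ for every edge.

- An auxiliary edge gets at most $M$ times its capacity. The total is bounded independently of $K$.
- By concavity and (3), $g_1$ gets at most $\varepsilon+M\eta$.
- By concavity, $\sigma_{e_2}(c^3)\le(F(c^3)-F(c^2))/\eta=\varepsilon'$. So $e_2$ gets at most $\varepsilon'(K+2)$.
- At $c^0$, flow on $e_1$ must continue along $e_2$ or $g_2$, so it is at most $K+\eta$. Lowering $e_1$ by $1-\eta$ in $c^1$ therefore leaves revenue at least $F(c^0)$. By concavity and (3), $e_1$ gets at most $(K+1)(\varepsilon+M\eta)/(1-\eta)$.

Since $F(c^0)\ge mK$, letting $K\to\infty$ and then $\eta\to0$ proves the bound. $\square$

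## 4 The Capped Proportional Mechanism

### 4.1 Definition

For an edge $e$ of $G$, let $z_e$ be the least positive $e$-coordinate of a vertex of $D(G)$, or $0$ if there is none. This is the least positive slope that $F$ can have in $c_e$, and it does not depend on the reports. An edge on a route with positive tariff has $z_e>0$, as one sees by giving capacity to that route alone.

**Definition 2 (CP mechanism).** (i) A direct edge $e=st$ receives $\mu_{st}c_e$. (ii) Remove the direct edges. Let $F'$ be the revenue of the remaining edges, and let $Z=\sum z_ec_e$ over these edges. Each of them receives
$$CP_e(c)=z_ec_e\min\{1,\,F'/Z\},$$
or $0$ if $Z=0$.

The second step divides the revenue in proportion to weighted capacity, but never pays more than $z_e$ per unit. With one source, one sink and unit tariff, every useful edge has $z_e=1$, and this step is plain proportional division.

### 4.2 Main properties

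**Theorem 1.** *The CP mechanism is admissible in both settings. If $0\le\alpha\le1$ and $z(P)\ge\alpha\mu(P)$ for every route $P$ with at least two edges, it pays the players at least $\alpha F(c)$.*

*Proof.* Direct edges do not interact with the rest of the network and receive exactly their own revenue. So it suffices to consider step (ii).

**DSIC:** The payoff is the minimum of $z_ec_e$ and $F'z_ec_e/Z$. Both are nondecreasing in $c_e$.

**SIR:** Stand-alone revenues are zero. An edge that adds revenue to a coalition lies on a route with positive tariff and positive capacities. Then $z_e$, $c_e$ and $F'$ are positive.

**SP and MP:** Revenue depends on parallel edges only through their total report. Splitting or merging therefore preserves the weights, $Z$ and $F'$, and hence the payment per unit.

**CM:** A productive increase of $c_e$ by $\delta$ raises $Z$ by $z_e\delta$ and raises $F'$ by at least $z_e\delta$. So $F'-Z$ does not fall, and neither does the operator's payoff $(F'-Z)^+$. If $Z>0$, the common factor
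$$\min\{1,F'/Z\}=1-(Z-F')^+/Z$$
does not fall either. If $Z=0$, the players had nothing to lose.

Finally, an optimal flow $f$ gives $Z\ge\sum_Pf_Pz(P)\ge\alpha F'$. The players receive $\min\{Z,F'\}\ge\alpha F'$. $\square$

### 4.3 Optimality in directed networks

A quadruple $(s,t,s',t')$ of two sources and two sinks is *crossing* if
$$\mu_{st}>0,\qquad\mu_{s't'}>0,\qquad\mu_{st}+\mu_{s't'}>\mu_{st'}+\mu_{s't}.$$

**Definition 3 (Margin).** A source $s$ is *exposed* if some crossing quadruple $(s,t,s',t')$ has $\mu_{st'}\le\mu_{s't'}$. Its *margin* $\gamma_s$ is $0$ if it is exposed. Otherwise $\gamma_s$ is the least positive number of the form $\mu_{st}$ or $\mu_{st}-\mu_{s't}$. Margins of sinks are defined in the same way from the transposed tariff.

**Lemma 2.** *The margin of a terminal is the infimum of all $\varepsilon$ for which it has an $\varepsilon$-gadget.*

*Proof.* By reversing all edges, it suffices to treat a source $s$.

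**Case 1: $s$ is not exposed.** The path $sqt$ with lengths $\mu_{st},0$ is a gadget whenever $\mu_{st}>0$. If $\mu_{st}>\mu_{s't}$, so is the network with edges $sq,s'q,qt$ and lengths $\mu_{st}-\mu_{s't},0,\mu_{s't}$. Hence a $\gamma_s$-gadget exists. We show that there is no smaller one.

Let $T^+=\{t:\mu_{st}>0\}$. Call a source $s'$ *strong* if $\mu_{s't'}>0$ and $\mu_{s't'}\ge\mu_{st'}$ for some $t'$. For strong $s'$, put $\kappa_{s'}=\max_{t'}(\mu_{s't'}-\mu_{st'})\ge0$. This maximum is attained at some $t'$ with $\mu_{s't'}>0$. Since $s$ is not exposed, it is also attained at every sink of $T^+$. Thus
$$\mu_{s't}=\mu_{st}+\kappa_{s'}\ \ (t\in T^+),\qquad\mu_{s't}\le\kappa_{s'}\ \ (t\notin T^+).$$
The source $s$ is strong, with $\kappa_s=0$. If $s'$ is not strong and $\mu_{s't}>0$, then $t\in T^+$ and $\mu_{s't}\le\mu_{st}-\gamma_s$.

Suppose a vertex $y$ has $y_{sq}=\varepsilon\in(0,\gamma_s)$. Let $d$ denote distance under $y$. For an inner node $v$, put
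$$\pi_v=\min_{s'\text{ strong}}\big(d(s',v)-\kappa_{s'}\big).$$
Feasibility gives
$$\pi_v+d(v,t)\ge\mu_{st}\qquad(t\in T^+).\tag{4}$$
As $y$ is a vertex, the edge $sq$ lies on a tight route. Together with (4), this gives $\pi_q=\varepsilon$.

Let $W$ be the set of inner nodes with $\pi_v=\varepsilon$. Put $\delta_{uv}=\mathbf 1_W(v)-\mathbf 1_W(u)$ on edges of positive length, and $\delta=0$ on the other edges. Note that $\delta_{sq}=1$.

We claim that $\delta(P)=0$ for every tight route $P$, say from $s'$ to $t'$. This is clear if $P$ has length zero or avoids $W$. Otherwise let $w\in W$ lie on $P$.

- If $s'$ is not strong, then $y(P)\ge d(w,t')\ge\mu_{st'}-\varepsilon>\mu_{s't'}$ by (4).
- If $s'$ is strong and $t'\notin T^+$, then $y(P)\ge d(s',w)\ge\kappa_{s'}+\varepsilon>\mu_{s't'}$.

Both contradict tightness. So $s'$ is strong, $t'\in T^+$, and $y(P)=\kappa_{s'}+\mu_{st'}$. Let $\ell_v$ be the length of $P$ up to an inner node $v$. The definition of $\pi$ and (4) give $\pi_v=\ell_v-\kappa_{s'}$. Hence $P$ meets $W$ exactly where $\ell_v=\kappa_{s'}+\varepsilon$, a number strictly between $0$ and $y(P)$. Every edge of $P$ that enters or leaves $W$ therefore has positive length, and $\delta(P)$ telescopes to zero.

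It follows that $y\pm\theta\delta\in D(G)$ for small $\theta>0$. This is impossible at a vertex.

**Case 2: $s$ is exposed by $(s,t,s',t')$.** For small $h>0$, put $\omega=\min\{\mu_{s't'}-\mu_{st'},\ \mu_{s't'}-h\}\ge0$. Every point $(x,w)$ with $0\le w-\omega\le x\le h$ satisfies
$$0\le x\le\mu_{st},\qquad0\le w\le\mu_{s't'},\qquad\mu_{st'}-\mu_{s't'}\le x-w\le\mu_{st}-\mu_{s't}.\tag{5}$$
The last inequality holds for small $h$ because $\mu_{st}-\mu_{s't}>\mu_{st'}-\mu_{s't'}\ge-\mu_{s't'}$.

Fix $k$ and let $\lambda=h/k$. For $1\le j\le k$, take inner nodes at the points
$$I_j=((j-1)\lambda,\omega),\quad J_j=(j\lambda,\omega+\lambda),\quad U=(h,\omega),\quad V=(\lambda,\omega+\lambda).$$
Add edges $I_jJ_j$ of length $\lambda$, and edges $UI_j$, $J_jV$ and $J_jI_{j+1}$ (for $j<k$) of length $0$. For each inner node $v=(x,w)$, add edges $sv,s'v,vt,vt'$ of lengths $x,w,\mu_{st}-x,\mu_{s't'}-w$.

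This network is acyclic. Along an edge between inner nodes, neither coordinate grows by more than the length of the edge. So (5) shows that the lengths $y$ are feasible.

Every edge has length zero or lies on a tight route, so the smallest face containing $y$ is bounded. It therefore has a vertex $y'$ with $y'_{sJ_1}>0$. Write $x'(v)=y'_{sv}$ and $w'(v)=y'_{s'v}$.

If $x$ grows along $uv$ by exactly $y_{uv}$, then $suvt$ and $svt$ are tight, and so $y'_{uv}=x'(v)-x'(u)$. The same holds for $w$. Consequently
$$x'(I_1)=0,\qquad x'(I_{j+1})=x'(J_j),$$
$$x'(J_j)-x'(I_j)=w'(J_j)-w'(I_j)=w'(V)-w'(U).$$
Thus $k\,x'(J_1)=x'(J_k)\le\mu_{st}$. We have a gadget with $\varepsilon\le\mu_{st}/k$ for every $k$. $\square$

**Theorem 2.** *In the directed setting, for every tariff,*
$$\rho(\mu)=\min\Big\{1,\ \min_{\mu_{st}>0}\frac{\gamma_s+\gamma_t}{\mu_{st}}\Big\},$$
*and the CP mechanism guarantees this share.*

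*Proof.* Let $P$ be an $s$–$t$ route with positive tariff and at least two edges. By Lemma 2, its first and last edges have weights at least $\gamma_s$ and $\gamma_t$. Theorem 1 gives the guarantee. Conversely, if $\gamma_s+\gamma_t<\mu_{st}$, apply Proposition 1 to gadgets approaching the two margins. $\square$

Call a tariff *homogeneous* if $\mu_{st}=(b_t-a_s)^+$ for some seller costs $a_s$ and buyer values $b_t$. We refer to these numbers as the *price levels*.

**Corollary 1.** *The following hold in the directed setting.*

(i) *For a homogeneous tariff, $\gamma_s$ is the distance from $a_s$ to the next level above, and $\gamma_t$ is the distance from $b_t$ to the next level below.*

(ii) *An efficient admissible mechanism exists if and only if the tariff is homogeneous and, whenever $a_s<b_t$, at most one level lies strictly between them.*

(iii) *For a 0/1 tariff, $\rho=1$ if all source–sink pairs have tariff $1$, and $\rho=0$ otherwise.*

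*Proof.* (i) For a homogeneous tariff with $\mu_{st},\mu_{s't'}>0$,
$$\mu_{st}+\mu_{s't'}=(b_{t'}-a_s)+(b_t-a_{s'})\le\mu_{st'}+\mu_{s't}.$$
So no quadruple is crossing. For $b_t>a_s$, the numbers in Definition 3 are $b_t-a_s$ and $\min\{b_t,a_{s'}\}-a_s$. Their positive values are exactly the distances to the levels above $a_s$. Sinks are symmetric.

(ii) For homogeneous tariffs the claim follows from (i) and Theorem 2. It remains to show that $\rho<1$ for all other tariffs.

A tariff with no crossing quadruple is homogeneous. This is essentially the one-dimensional case in Hirai and Koichi (2012), and we include the argument. Choose $s_0,t_0$ with $\mu_{s_0t_0}=M$, and put $b_t=\mu_{s_0t}$ and $a_s=M-\mu_{st_0}$. If $\mu_{st}>0$, the quadruple $(s,t,s_0,t_0)$ gives $\mu_{st}\le b_t-a_s$. If $b_t-a_s>0$, then $\mu_{st_0}$ and $\mu_{s_0t}$ are positive, and $(s,t_0,s_0,t)$ gives $\mu_{st}\ge b_t-a_s$.

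So any other tariff has a crossing quadruple $(s,t,s',t')$. By Definition 3,
$$\gamma_s+\gamma_t\le(\mu_{st'}-\mu_{s't'})^++(\mu_{s't}-\mu_{s't'})^+\le(\mu_{st'}+\mu_{s't}-\mu_{s't'})^+<\mu_{st}.\tag{6}$$
Hence $\rho<1$.

(iii) If all tariffs are $1$, so are all margins. If $\mu_{s't}=0$, choose $s,t'$ with $\mu_{st}=\mu_{s't'}=1$. This quadruple is crossing, and the first inequality of (6) gives $\gamma_s=\gamma_t=0$. $\square$

### 4.4 Optimality in undirected networks

Let $\Gamma$ be the graph whose nodes are the maximal stable sets of $H$, two of them being adjacent when they intersect. The graph $H$ has *property (P)* if any three distinct, pairwise intersecting maximal stable sets $A,B,C$ satisfy $A\cap B=B\cap C=C\cap A$. This holds vacuously when $\Gamma$ is bipartite.

We use two known results on the maximum multiflow problem for a demand graph without isolated nodes.

- If $\Gamma$ is bipartite, the dual always has a half-integral optimal solution (Karzanov and Lomonosov, 1978; Karzanov, 1989).
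- If $H$ has property (P), the dual always has a quarter-integral optimal solution (Karzanov, 1989; see also Hirai, 2009).

These results allow paths to pass through terminals. To apply them, replace each terminal by copies of degree at most one that inherit its demands. This changes neither $\Gamma$ nor (P). Each vertex of $D(G)$ is the unique optimum for some capacities, so it is half-integral or quarter-integral, respectively.

**Theorem 3.** *In the undirected setting:*

(i) *if $\Gamma$ is bipartite, then $\rho=1$;*

(ii) *if $H$ has property (P) and $\Gamma$ is not bipartite, then $\rho=1/2$;*

(iii) *if $H$ does not have property (P), then $\rho=0$.*

*The CP mechanism guarantees these shares.*

*Proof.* Positive weights are at least $1/2$ in case (i) and at least $1/4$ in case (ii). Theorem 1 gives the guarantees. For the upper bounds we construct gadgets.

A *label* is a vector $p\ge0$ on the terminals with $p(a)+p(b)\ge1$ for all $ab\in H$. Given finitely many labels, create one inner node for each. Join node $p$ to each terminal $a$ by an edge of length $p(a)$. Join any two nodes $p,q$ by an edge of length $\|p-q\|_\infty$. These lengths are feasible by the triangle inequality.

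Let $y'$ be a vertex of the smallest face containing them, and write $p'(a)=y'_{ap}$. Zero coordinates stay zero, and equalities $p(a)+p(b)=1$ with $ab\in H$ persist. We also have the following rule.

> **(R)** If $ab\in H$, $q(a)+q(b)=1$ and $q(a)-p(a)=\|p-q\|_\infty$, then $y'_{pq}=q'(a)-p'(a)$.

It holds because the routes $apqb$ and $aqb$ are both tight.

**Upper bound in (ii).** Let $A_1,\dots,A_r$ be an odd cycle of $\Gamma$, with indices modulo $r$. Use three labels for each $i$:

- $\chi_i$, equal to $0$ on $A_i$ and $1$ elsewhere;
- $m_i$, equal to $1/4$ on $A_i$ and $3/4$ elsewhere;
- $d_i=(\chi_i+\chi_{i+1})/2$.

Every $a\in A_i$ has a neighbor outside $A_i$. Applying (R) to $\chi_i,m_i$ shows that $m_i'$ has a constant value $h_i$ on $A_i$.

Choose $w\in A_i\cap A_{i+1}$ and $a\in A_i\setminus A_{i+1}$. By maximality, $a$ has a neighbor $b\in A_{i+1}$, and $b\notin A_i$. The labels $m_i$ and $d_i$ are at distance $1/4$. By (R) at $w$, the edge between them has length $h_i$ under $y'$. By (R) at $a$, it has length $d_i'(a)-h_i$. Thus $d_i'(a)=2h_i$, and likewise $d_i'(b)=2h_{i+1}$.

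Since $d_i'(a)+d_i'(b)=1$, we get $h_i+h_{i+1}=1/2$. The cycle is odd, so every $h_i$ equals $1/4$. For the pair $a,b$ chosen at $i=1$, the node $m_1$ gives a $\frac14$-gadget at $a$, and $m_2$ gives one at $b$. Proposition 1 yields $\rho\le1/2$.

**Upper bound in (iii).** We first find maximal stable sets $A,B,C$ with $A\ne B$ and
$$\emptyset\ne A\cap B\cap C\ne A\cap B.$$
Take a triple $A,B,C$ that violates (P). If it has a common element, a suitable ordering of it works. Otherwise, the union of its three pairwise intersections is stable, and so lies in a maximal stable set $A'$. Then $(A,A',B)$ works: $A'$ contains $B\cap C$, which misses $A$, and $A\cap A'$ contains both $A\cap B$ and $A\cap C$.

Choose $a_1\in A\cap B\cap C$, $a_2\in(A\cap B)\setminus C$ and $a_3\in A\setminus B$. Choose a neighbor $b_1$ of $a_1$, a neighbor $b_2\in C$ of $a_2$, and a neighbor $b_3\in B$ of $a_3$. The terminals $a_1,a_2,a_3,b_3$ are distinct, and $a_3b_3$ is the only edge among them. Also, $b_2$ is not adjacent to $a_1$.

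For $0\le x\le w\le z\le1-w$, let $[x,w,z]$ take the values $x,w,z,1-z$ at $a_1,a_2,a_3,b_3$. Let it take the value $1-x$ at the neighbors of $a_1$, and $1-w$ elsewhere. This is a label: an edge of $H$ that avoids $a_1$ and differs from $a_3b_3$ has one end of value at least $1-w$ and the other of value at least $w$. The values at $a_i$ and $b_i$ sum to $1$ for each $i$, so (R) applies to all three coordinates. The distance between two such labels is the largest of the three coordinate differences.

Use $O=[0,0,0]$ and, for $h=1,\frac12,\dots,2^{-k}$, the labels
$$Q_h=[0,0,h],\qquad Y_h=[0,\tfrac h2,\tfrac h2],\qquad X_h=[\tfrac h4,\tfrac h4,\tfrac h4].$$
Write $x',w',z'$ for the lengths under $y'$ of the edges to $a_1,a_2,a_3$. Applying (R) in two coordinates on each of five edges gives the following.

| Edge | Equation |
|---|---|
| $OY_h$ | $w'(Y_h)=z'(Y_h)$ |
| $Y_hQ_h$ | $w'(Y_h)=z'(Q_h)-z'(Y_h)$ |
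| $OX_h$ | $x'(X_h)=z'(X_h)$ |
| $X_hY_h$ | $x'(X_h)=z'(Y_h)-z'(X_h)$ |
| $X_hQ_{h/2}$ | $x'(X_h)=z'(Q_{h/2})-z'(X_h)$ |

Hence $z'(Q_{h/2})=z'(Q_h)/2$ for $h>2^{-k}$. Since $Q_1(b_3)=0$, we have $z'(Q_1)=1$. The node $Q_{2^{-k}}$ therefore gives a $2^{-k}$-gadget at $a_3$. Exchanging $a_3$ and $b_3$ gives one at $b_3$. By Proposition 1, $\rho\le2^{1-k}$ for every $k\ge2$. $\square$

For a complete graph $H$, the graph $\Gamma$ has no edges. For two disjoint edges it is a 4-cycle, and for a 5-cycle it is a 5-cycle. Three disjoint edges violate (P). This gives the last three rows of Table 1.

## 5 Conclusion

We determined how much revenue can be shared under DSIC, SIR, SP, MP and CM when an acyclic directed network serves several markets, and when an undirected network serves several unit-price markets. The answer is set by the smallest positive shadow prices at the two ends of a market. The single-market theorem of Huang et al. extends to an exactly described family of tariffs, and no further.

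The characterizations of efficient mechanisms do not involve the operator. The exact shares below $1$ do, because Lemma 1 uses CM for the operator. The best share without that requirement remains open. So do undirected networks with general tariffs, and the best share on one fixed network.
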